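\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb C}
\newcommand{\bH}{\mathbf H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\oN}{^{\otimes N}}
\newcommand{\ok}{^{\otimes k}}
\newcommand{\an}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prob}[theo]{Problem}
\newtheorem{defn}[theo]{Definition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{On the most likely evolution through a quantum channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schr\"odinger asked for the most likely evolution of many independent particles, given an improbable pair of initial and final distributions. We answer this question for quantum channels on separable Hilbert spaces, when the two density operators are observed by symmetric projective tests of the empirical density matrix. We find the exponential rate of the probability of the observation. If the rate is finite, then, conditionally on the observation, any fixed number of particles behave asymptotically as independent copies of one quantum channel, up to common random unitaries which commute with the observed states. Neither the rate nor this channel depends on the tests. No strict positivity is assumed, and the theorem holds for any finite number of marginals. For a positive channel and two positive definite density matrices, the most likely channel solves the scaling problem of Georgiou--Pavon and Friedland. It is the unique triangular solution, it is characterized by a minimum problem for relative entropy, and it is computed by a strict contraction.
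\end{abstract}

\section{Introduction}
Let many particles move independently according to a positive column stochastic matrix $A$. Suppose that their empirical distribution is found to be $\mathbf a$ before the motion and $\mathbf b\ne A\mathbf a$ after it. Schr\"odinger \cite{Sch31} asked what the particles most probably did. For positive $\mathbf a,\mathbf b$ the answer is that they moved according to the unique stochastic matrix $D_1AD_2$, with $D_1,D_2$ positive diagonal, which takes $\mathbf a$ to $\mathbf b$. The modern form of this answer is due to Csisz\'ar \cite{Csi84} and F\"ollmer \cite{Fol88}, and has three parts. The probability of the observation decays at a rate given by a variational problem. If the rate is finite, this problem has a unique generalized solution. The conditional law of a fixed number of particles converges to a power of that solution.

Georgiou and Pavon \cite{GP15} used the form of this answer to define a quantum bridge. A \emph{quantum channel} is a completely positive trace preserving map. A channel $Q$ on $\C^{n\times n}$ is \emph{positive} if it takes every density matrix to a positive definite one. A \emph{scaling} of $Q$ is a map
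\begin{equation}\label{scaling}
R(X)=SQ(TXT^*)S^*,\qquad S,T\text{ invertible}.
\end{equation}
Given a positive $Q$ and positive definite density matrices $\alpha,\beta$, one looks for a scaling which is a channel and satisfies $R(\alpha)=\beta$. It exists for $\alpha=\beta=\frac1nI$ by \cite{Gur04,GP15}. Friedland \cite{Fri17} proved by a fixed point argument that it always exists. Franks \cite{Fra18} characterized approximate scalability without positivity, using triangular $S,T$ and a generalization of Gurvits' capacity.

These results do not say that a scaling is likely in any sense, and the lack of a variational principle is pointed out in \cite{GP15}. Nor do they say which scaling to take. For any unitaries $u,v$ one can solve the problem for $u\alpha u^*,v\beta v^*$ and rotate the solution back. So Schr\"odinger's own question remains.

\begin{prob}\label{problem}
Let $N$ particles pass independently through a quantum channel $Q$. Their empirical density matrix is found to be $\alpha$ before the channel and $\beta$ after it. How probable is this for large $N$, and what is the conditional evolution of the particles? Is it a scaling of $Q$, and if so, which one?
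\end{prob}

A quantum observation changes the particles, so one has to say which measurements are allowed. We allow every sequence of projections which is symmetric, which accepts the state in question, and on whose range the empirical density matrix is close to that state. We call it a \emph{test}; see Definition \ref{deftest}. In finite dimension, for example, one may measure the squared Frobenius distance from the empirical density matrix to $\alpha$, and accept small values.

We solve Problem \ref{problem} for all tests and all channels on separable Hilbert spaces. The probability decays at a rate $\cI\in[0,\infty]$, which is a supremum over triangular scalings of one copy of $Q$ (Theorem \ref{ratethm}). Suppose that $\cI<\infty$. This is so whenever the analog of the classical finite entropy condition holds. Then all maximizing sequences of scalings converge to one channel $R$ with $R(\alpha)=\beta$, up to unitaries commuting with $\alpha$ and $\beta$. Our main result, Theorem \ref{mainthm}, shows that $R$ is the conditional evolution, up to a mixture over the same unitaries. In the setting of \cite{Fri17}, the channel $R$ is a scaling of $Q$. It is given by the unique fixed ray of a variant of Friedland's map, which is a contraction for all positive definite $\alpha,\beta$. This fixed ray also determines the spectrum that one observes at an intermediate time (Theorem \ref{posthm}).

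The closest earlier results are the following. Keyl \cite{Key06} found the large deviations of the highest weight measurement on one finite dimensional system. Franks and Walter \cite{FW20}, and Botero, Christandl and Vrana \cite{BCV20}, extended this to finite dimensional representations of compact groups. Thus, in finite dimension, the rate $\cI$ is known for that measurement, and the change of the state by a triangular matrix which we use comes from these papers. Liu and Hayashi \cite{LH27} proved conditional limit theorems for Keyl's measurement in finite dimension. There the whole system is measured, and the conditional state is described by the reported estimate. In Problem \ref{problem} only the two ends are measured, and the question is about what was not observed. A large deviation interpretation of quantum bridges is given in \cite{MSG25}, for particles that are measured one at a time, so that the observed data are two classical distributions.

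The paper is organized as follows. In \S\ref{sec:tests} we define tests and show that a triangular matrix acts on a test almost as a scalar. In \S\ref{sec:rate} we find the rate, and show that it is optimal among all local measurements which commute with the observed states. In \S\ref{sec:limit} we prove the conditional limit theorem and the variational principle. In \S\ref{sec:channels} we apply these results to quantum channels.

\section{Preliminary results on tests}\label{sec:tests}
All Hilbert spaces are complex and separable. We write $\|X\|$ and $\|X\|_1$ for the operator and trace norms, and $X\preceq Y$ if $Y-X$ is positive semi-definite. Identity factors in tensor products are often omitted. Let $\alpha$ be a density operator on $H$:
\[\alpha=\sum_i a_ie_ie_i^*,\qquad a_1\ge a_2\ge\cdots>0,\]
where $e_1,e_2,\ldots$ is a finite or infinite orthonormal sequence. Put $a_i=0$ for $i>\rank\alpha$. Let $P_r$ be the orthogonal projection on the span of $e_1,\ldots,e_r$. Call $r$ a \emph{cut} if $a_r>a_{r+1}$. In that case $P_r$ is a spectral projection of $\alpha$.

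For an operator $X$ on $H$, let $X^{(l)}$ denote $X$ acting on the $l$-th factor of $H\oN$, and put
\[L_N(X)=\frac1N\sum_{l=1}^NX^{(l)},\qquad Y_{N,ij}=L_N(e_ie_j^*)-a_i\delta_{ij}I.\]
The operators $L_N(e_ie_j^*)$ are the entries of the \emph{empirical density matrix}. They do not commute, so they can be observed together only approximately.

\begin{defn}\label{deftest}
A \emph{test for $\alpha$} is a sequence of orthogonal projections $F_N$ on $H\oN$ with the following properties.
\begin{enumerate}
\item[\rm(T1)] $F_N$ commutes with the permutations of the factors, and with $L_N(P)$ for each spectral projection $P$ of $\alpha$.
\item[\rm(T2)] $\tr F_N\alpha\oN\to1$.
\item[\rm(T3)] $\|Y_{N,ij}F_N\|\to0$ for all $i,j$.
\end{enumerate}
\end{defn}

The definition does not depend on the choice of the eigenvectors. Condition (T1) says that the apparatus uses neither labels of the particles nor relative phases of the eigenspaces of $\alpha$. It implies that $F_N$ commutes with $\alpha\oN$, which is scalar on each joint eigenspace of the $L_N(P)$. Conditions such as (T3) are used to define quantum macrostates in \cite{DMN06}.

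\begin{lemma}\label{exist}
Let $r_N\le\rank\alpha$ be positive integers and $\varepsilon_N>0$. Assume that $r_N\to\rank\alpha$, $\varepsilon_N\to0$ and $N\varepsilon_N/r_N\to\infty$. Then the spectral projections of
$\Delta_N=\sum_{i,j\le r_N}Y_{N,ij}^*Y_{N,ij}$
for the intervals $[0,\varepsilon_N]$ form a test for $\alpha$.
\end{lemma}
\begin{proof}
The operator $\Delta_N$ commutes with permutations. For a spectral projection $P$ of $\alpha$ and real $t$, conjugation by $\exp(\mathrm itNL_N(P))$ multiplies each $Y_{N,ij}$ by a number of modulus one. This gives (T1). In the state $\alpha\oN$ the operator $Y_{N,ij}$ is an average of $N$ independent terms of mean zero. Hence $\tr\Delta_N\alpha\oN\le\frac1N\sum_{i,j\le r_N}a_j\le r_N/N$, and Markov's inequality gives (T2). Finally, $\|Y_{N,ij}F_N\|^2\le\varepsilon_N$ for $i,j\le r_N$.
\end{proof}

For a partition $\nu=(\nu_1\ge\nu_2\ge\cdots)$ of $N$, let $\Pi_\nu$ be the projection on the corresponding isotypic component of the symmetric group in $H\oN$. It is a linear combination of permutations. We need two standard facts \cite{FH91}. The weights of the Schur module of shape $\nu$ are dominated by $\nu$, so that
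\begin{equation}\label{dom}
NL_N(P)\Pi_\nu\preceq(\nu_1+\cdots+\nu_k)\Pi_\nu
\end{equation}
for each orthogonal projection $P$ of rank $k$. Next, the transpositions $\pi_{ll'}$ satisfy
\begin{equation}\label{content}
\sum_{l\ne l'}\pi_{ll'}\Pi_\nu=\sum_i\nu_i(\nu_i-2i+1)\,\Pi_\nu.
\end{equation}
Both facts pass to infinite dimension, by exhausting $H$ with finite dimensional subspaces which contain the range of $P$.

\begin{lemma}\label{young}
Let $F_N$ be a test for $\alpha$. For large $N$ let $\nu=\nu(N)$ be a partition of $N$ with $F_N\Pi_\nu\ne0$. Then $\nu_i/N\to a_i$ for each $i$.
\end{lemma}
\begin{proof}
Pass to a subsequence on which $\nu_i/N\to x_i$ for every $i$. We have to show that $x_i=a_i$. Take a unit vector $v_N$ in the range of the projection $F_N\Pi_\nu$. Evaluating \eqref{dom} for $P=P_k$ at $v_N$ and using (T3), we obtain
\begin{equation}\label{major}
x_1+\cdots+x_k\ge a_1+\cdots+a_k\quad\text{for all }k.
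\end{equation}
As $\nu$ has at most $N$ parts, $N^{-2}\sum_ii\nu_i\le k/N+1-\sum_{i\le k}\nu_i/N$ for each $k$. So \eqref{major} gives $N^{-2}\sum_ii\nu_i\to0$. Since $\nu_i/N\le1/i$, the scalar in \eqref{content}, divided by $N^2$, tends to $\sum_ix_i^2$.

The transposition $\pi_{ll'}$ commutes with $P_r^{(l)}P_r^{(l')}$, and their product is $\sum_{i,j\le r}(e_je_i^*)^{(l)}(e_ie_j^*)^{(l')}$. Also $I-P_r^{(l)}P_r^{(l')}\preceq 2I-P_r^{(l)}-P_r^{(l')}$. Summing over $l\ne l'$, and adding the positive semi-definite terms with $l=l'$, we get
\[\frac1{N^2}\sum_{l\ne l'}\pi_{ll'}\preceq\sum_{i,j\le r}L_N(e_ie_j^*)^*L_N(e_ie_j^*)+2(I-L_N(P_r)).\]
Evaluate this at $v_N$. Let $N\to\infty$ and then $r\to\rank\alpha$. By (T3) we obtain $\sum_ix_i^2\le\sum_ia_i^2$. On the other hand, \eqref{major} gives
\[\sum_ia_ix_i=\sum_k(a_k-a_{k+1})(x_1+\cdots+x_k)\ge\sum_ia_i^2.\]
Therefore $\sum_i(x_i-a_i)^2\le0$.
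\end{proof}

Let $\cB_r(\alpha)$ be the group of operators $b=b_0\oplus I$. Here $b_0$ acts on the range of $P_r$, and is lower triangular with positive diagonal in the basis $e_1,\ldots,e_r$. Let $\cB(\alpha)=\bigcup_r\cB_r(\alpha)$. The function
$\chi(b)=\prod_ib_{ii}^{a_i}$
is multiplicative on $\cB(\alpha)$.

\begin{lemma}\label{triang}
Let $F_N$ be a test for $\alpha$ and $b\in\cB(\alpha)$. Then $\|F_Nb\oN\|\le\chi(b)^Ne^{o(N)}$.
\end{lemma}
\begin{proof}
Choose a cut $r$ with $b\in\cB_r(\alpha)$. Let $h$ be the sum of the $P_k$ over all cuts $k\le r$. Put $t=e^{sh}$ and $g=tb$. Take $s$ so large that the singular values $\sigma_1\ge\cdots\ge\sigma_r$ of $g$ on the range of $P_r$ are at least $1$. With $\sigma_{r+1}=1$ we have
\[\log gg^*=2\sum_{k\le r}\log(\sigma_k/\sigma_{k+1})P'_k,\]
where $P_k'$ is an orthogonal projection of rank $k$. Since $(gg^*)\oN=\exp(NL_N(\log gg^*))$, inequality \eqref{dom} yields $\|\Pi_\nu g\oN\|\le\prod_{i\le r}\sigma_i^{\nu_i}$. The projections $\Pi_\nu$ commute with $F_N$ and $g\oN$. So Lemma \ref{young} gives
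\[\|F_Ng\oN\|\le e^{o(N)}\prod_{i\le r}\sigma_i^{Na_i}.\]
By (T1), $F_N$ commutes with $L_N(h)$, and hence with $(t^{-1})\oN=\exp(-sNL_N(h))$. By (T3), $\|F_N(t^{-1})\oN\|\le\exp(-sN\tr\alpha h+o(N))$. Since $F_Nb\oN=F_N(t^{-1})\oN F_Ng\oN$, we conclude that
\begin{equation}\label{wedge}
\limsup_N\frac1N\log\|F_Nb\oN\|\le\sum_{i\le r}a_i\log\frac{\sigma_i}{t_{ii}}
=\sum_{k\le r}c_k\log\frac{\|\wedge^k(tb)\|}{t_{11}\cdots t_{kk}}.
\end{equation}
Here $c_k=a_k-a_{k+1}$ for $k<r$, $c_r=a_r$, and the exterior powers are taken on the range of $P_r$. Only cuts $k$ contribute. For a cut $k$ put $w=e_1\wedge\cdots\wedge e_k$. Then $\wedge^kt/(t_{11}\cdots t_{kk})\to ww^*$ as $s\to\infty$. As $b$ is lower triangular, $w^*\wedge^kb=b_{11}\cdots b_{kk}w^*$. So the right-hand side of \eqref{wedge} tends to $\log\chi(b)$.
\end{proof}

\section{The probability of the observation}\label{sec:rate}
We work with any finite number of observed systems. Let
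\[\bH=H_1\otimes\cdots\otimes H_m\otimes E,\]
and let $\psi\in\bH$ be a unit vector, the \emph{prior}. The environment $E$ is not observed. The $j$-th \emph{marginal} of a unit vector or a density operator on $\bH$ is its reduced density operator on $H_j$. Fix density operators $\alpha_j$ on $H_j$, and tests $F_{j,N}$ for them. Put
\begin{equation}\label{defp}
F_N=F_{1,N}\otimes\cdots\otimes F_{m,N}\otimes I,\qquad p_N=\an{\psi\oN,F_N\psi\oN}.
\end{equation}
So $p_N$ is the probability that all the tests accept.

The group $\cB=\prod_j\cB(\alpha_j)$ acts on $\bH$ by $b_1\otimes\cdots\otimes b_m\otimes I$. Let $\chi(b)=\prod_j\chi(b_j)$ and
\begin{equation}\label{defI}
\psi_b=\frac{b\psi}{\|b\psi\|},\qquad J(b)=2\log\frac{\chi(b)}{\|b\psi\|},\qquad\cI=\sup_{b\in\cB}J(b)\in[0,\infty].
\end{equation}
In finite dimension $e^{-\cI}$ is, up to normalization, the capacity of \cite{Fra18,FW20}. We write $\rho=\tr_E\psi\psi^*$ and $\rho_b=\tr_E\psi_b\psi_b^*$.

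If the prior $\psi$ is replaced by $\psi_b$, then the new function $J$ takes the value $J(b')-J(b)$ at $b'b^{-1}$, and the new value of $\cI$ is $\cI-J(b)$. Let $\omega_j$ be the $j$-th marginal of $\psi_b$. Let $Y=P_rYP_r$ be a lower triangular operator on $H_j$ with real diagonal. Then, as $s\to0$,
\begin{equation}\label{grad}
J(e^{sY}b)-J(b)=s\tr(Y+Y^*)(\alpha_j-\omega_j)+O(s^2),
\end{equation}
uniformly in $b$. Note that $Y+Y^*$ runs over all hermitian operators on the range of $P_r$.

The next lemma holds for each fixed $N$, and needs no permutation symmetry.

\begin{lemma}\label{jensen}
Let $X_j$ be a bounded hermitian operator on $H_j\oN$ which commutes with $\alpha_j\oN$, for $j=1,\ldots,m$. Then
\begin{equation}\label{jenseneq}
\log\an{\psi\oN,(e^{X_1}\otimes\cdots\otimes e^{X_m})\psi\oN}\ge\sum_j\tr X_j\alpha_j\oN-N\cI.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $\cI<\infty$ and, after adding constants, that $X_j\succeq0$. For $s>0$ let $q_{j,s}$ be the spectral projection of $\alpha_j\oN$ for $(s,\infty)$. It has finite rank and commutes with $X_j$. Replacing $X_j$ by $X_jq_{j,s}$ does not increase the left-hand side of \eqref{jenseneq}, and changes the right-hand side arbitrarily little for small $s$. So we may assume that $X_j\in\cA_j\oN$, where $\cA_j$ is the finite dimensional algebra spanned by $I$ and the operators on the range of some $P_{r_j}$.

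The supremum of $J$ need not be attained, so we penalize it, as in Ekeland's variational principle. On $G=\prod_j\cB_{r_j}(\alpha_j)$ consider
\[\ell(b)=\sum_j\log\max(\|b_j\|,\|b_j^{-1}\|).\]
This function is nonnegative and subadditive, and has compact sublevel sets. For $\eta>0$ let $b=b(\eta)$ maximize $J-\eta\ell$ on $G$. For each $b'\in G$ we have $\eta\ell(b)\le\sup_GJ-J(b')+\eta\ell(b')$. Hence
\begin{equation}\label{etal}
\eta\,\ell(b(\eta))\to0\quad\text{as }\eta\to0.
\end{equation}
Maximality also gives $J(e^{sY}b)-J(b)\le\eta|s|\|Y\|$, for $Y$ as in \eqref{grad} with $r=r_j$. So the marginals of $\psi_b$ satisfy $P_{r_j}(\omega_j-\alpha_j)P_{r_j}=O(\eta)$. Both operators have trace one. Therefore $\omega_j\oN$ and $\alpha_j\oN$ differ by $O(\eta)$ as functionals on $\cA_j\oN$.

Put $Z_j=\log\big((b_j^{*-1})\oN e^{X_j}(b_j^{-1})\oN\big)\in\cA_j\oN$. Then $\|Z_j\|\le\|X_j\|+2N\ell(b)$. The left-hand side of \eqref{jenseneq} equals
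\[2N\log\|b\psi\|+\log\an{\psi_b\oN,e^{Z_1+\cdots+Z_m}\psi_b\oN}.\]
By Jensen's inequality the last term is at least $\sum_j\tr Z_j\omega_j\oN$. By \eqref{etal} this sum is $\sum_j\tr Z_j\alpha_j\oN+o(1)$ as $\eta\to0$. Since $J(b)\le\cI$, it remains to prove that
\begin{equation}\label{onesite}
\tr Z_j\alpha_j\oN\ge\tr X_j\alpha_j\oN-2N\log\chi(b_j).
\end{equation}

Drop the index $j$. The range $\mathcal V_s$ of $q_s$ is spanned by the tensors $e_{i_1}\otimes\cdots\otimes e_{i_N}$ with $a_{i_1}\cdots a_{i_N}>s$. As $b^*$ is upper triangular and the $a_i$ decrease, $\mathcal V_s$ is invariant under $(b^*)\oN$. The restriction is triangular in the lexicographic order. Let $d$ be the diagonal part of $b$. From $e^{-Z}=b\oN e^{-X}(b^*)\oN$ we obtain
\[-\tr q_sZ\le\log\det\big(q_se^{-Z}|_{\mathcal V_s}\big)=-\tr q_sX+2N\tr q_sL_N(\log d).\]
The first step is Jensen's inequality, applied to each vector in an orthonormal eigenbasis of $q_se^{-Z}|_{\mathcal V_s}$. Now integrate over $s$, and use $\alpha\oN=\int_0^1q_s\,ds$ and $\tr\alpha\log d=\log\chi(b)$. This gives \eqref{onesite}.
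\end{proof}

Call an operator on $\bH\ok$ \emph{invariant} if it is a finite sum of operators $\pi_1\otimes\cdots\otimes\pi_m\otimes A$, where $\pi_j$ permutes the $k$ copies of $H_j$ and $A$ is a bounded operator on $E\ok$. The invariant operators form a von Neumann algebra. For $k=N$ they commute with $F_N$ and with every $b\oN$.

\begin{theo}\label{ratethm}
Let $\psi$ and $\alpha_1,\ldots,\alpha_m$ be arbitrary.
\begin{enumerate}
\item Let $F_{j,N}$ be any operators with $0\preceq F_{j,N}\preceq I$ which commute with $\alpha_j\oN$ and satisfy {\rm(T2)}. Then $\liminf_N\frac1N\log p_N\ge-\cI$.
\item Let $F_{j,N}$ be tests. For each $b\in\cB$ and all invariant orthogonal projections $Z_N$ on $\bH\oN$,
\begin{equation}\label{key}
\|Z_NF_N\psi\oN\|^2\le e^{-NJ(b)+o(N)}\,\|Z_N\psi_b\oN\|^2.
\end{equation}
\item For all tests, $\lim_N\frac1N\log p_N=-\cI$.
\item If $\psi_b$ has the marginals $\alpha_1,\ldots,\alpha_m$, then $J(b)=\cI$.
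\end{enumerate}
\end{theo}
\begin{proof}
\emph{1}. Assume that $\cI<\infty$. Put $C=\cI+1$ and $\delta_N=\sum_j\tr(I-F_{j,N})\alpha_j\oN$, so that $\delta_N\to0$. Let $X_j=-CN(I-F_{j,N})$. By convexity, $e^{X_j}\preceq F_{j,N}+e^{-CN}(I-F_{j,N})\preceq I$. Hence $e^{X_1}\otimes\cdots\otimes e^{X_m}\preceq F_N+me^{-CN}I$. Lemma \ref{jensen} gives
\[p_N\ge e^{-N(\cI+C\delta_N)}-me^{-CN}.\]

\emph{2}. We have $Z_NF_N\psi\oN=\|b\psi\|^NF_N(b^{-1})\oN Z_N\psi_b\oN$. Apply Lemma \ref{triang} to each $b_j^{-1}$.

\emph{3}. Take $Z_N=I$ in \eqref{key}, optimize over $b$, and use part \emph{1}.

\emph{4}. By (T2), the prior $\psi_b$ passes all the tests with probability tending to one. By part \emph{3}, its rate $\cI-J(b)$ is zero.
\end{proof}

If the $\alpha_j$ are multiples of the identity, the commutation condition in part \emph{1} is void. In that case no local measurements satisfying (T2) have a larger rate than the tests.

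Theorem \ref{ratethm} also evaluates a quantity from distributed hypothesis testing, which is defined in \cite[(10)]{SHCB24} as a limit over many copies. Let $D(\sigma\|\tau)=\tr\sigma(\log\sigma-\log\tau)$ be the relative entropy, with the usual conventions. Its monotonicity under measurements gives, for density operators $\sigma,\tau$ and an orthogonal projection $F$,
\begin{equation}\label{dpi}
D(\sigma\|\tau)\ge-(\tr F\sigma)\log\tr F\tau-\log2.
\end{equation}

\begin{corol}
Let $m=2$, and let $H_1,H_2$ be finite dimensional. Put
$\theta_N=\sup_{M}\inf_\sigma D(M(\sigma)\|M(\rho\oN))$.
Here $M$ is the measurement in the product of an eigenbasis of $\alpha_1\oN$ and an eigenbasis of $\alpha_2\oN$, and $\sigma$ is a density operator with marginals $\alpha_1\oN,\alpha_2\oN$. Then $\theta_N/N\to\cI$.
\end{corol}
\begin{proof}
Choose eigenbases which diagonalize two tests. Then \eqref{dpi} and Theorem \ref{ratethm} give $\liminf\theta_N/N\ge\cI$. For any $M$, the distribution $M(\sigma)$ runs over all couplings of the two lists of eigenvalues. By the classical duality for relative entropy, the infimum over $\sigma$ is the supremum of $\sum_j\tr X_j\alpha_j\oN-\log\tr(e^{X_1}\otimes e^{X_2})\rho\oN$ over real $X_j$ which are diagonal in these bases. Lemma \ref{jensen} gives $\theta_N\le N\cI$.
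\end{proof}

\section{Existence and uniqueness of the conditional limit}\label{sec:limit}
Let $K_j$ be the group of unitaries on $H_j$ which commute with $\alpha_j$ and are the identity on its kernel. It is a product of finite dimensional unitary groups, so it is compact in the strong topology. The group $K=\prod_jK_j$ acts on $\bH$. For a bounded operator $O$ on $\bH\ok$ and a density operator $\sigma$ on $\bH$, put $f_O(\sigma)=\tr O\sigma\ok$. For a unit vector $\xi$ we write $f_O(\xi)=f_O(\xi\xi^*)$. The next lemma is a form of the familiar fact that polynomial invariants separate local unitary orbits.

\begin{lemma}\label{separate}
Let $\sigma,\tau$ be density operators on $\bH$, both with marginals $\alpha_1,\ldots,\alpha_m$. Suppose that $f_O(\sigma)=f_O(\tau)$ for all $k$ and all invariant $O$ on $\bH\ok$. Then $\tau=u\sigma u^*$ for some $u\in K$.
\end{lemma}
\begin{proof}
Restricting to the supports, we may assume that each $\alpha_j$ is injective. Let $\pi$ exchange the copies $l$ and $k+1$ of $H_j$. For bounded $A,A'$ on $\bH\ok$ we have
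\[\tr\big(A\alpha_j^{(l)}A'\sigma\ok\big)=\tr\big((A\otimes I)\pi(A'\otimes I)\sigma^{\otimes(k+1)}\big),\]
and the same for $\tau$. Consider words in invariant operators and the operators $\alpha_j^{(l)}$. Induction on the number of letters $\alpha_j^{(l)}$, for all $k$ at once, shows that $\sigma\ok$ and $\tau\ok$ agree on each word. So they agree on the von Neumann algebra $\cM$ generated by these words.

On $H_j\ok$, the commutant of the permutations and the $\alpha_j^{(l)}$ consists of the symmetric elements of the $k$-th tensor power of $\{\alpha_j\}'$. As in Schur--Weyl duality, this algebra is generated by $u\ok$, $u\in K_j$. Hence $\cM$ is the commutant of $\{u\ok:u\in K\}$. In particular $\int_K(u\sigma u^*)\ok du\in\cM$, where $du$ is the Haar measure. Thus
\[\int_K(\tr u\sigma u^*\tau)^k\,du=\int_K(\tr u\sigma u^*\sigma)^k\,du.\]
Take $k$-th roots and let $k\to\infty$. We obtain $\max_{u\in K}\tr u\sigma u^*\tau=\tr\sigma^2$. By symmetry this maximum is also $\tr\tau^2$. So $\tr(u\sigma u^*-\tau)^2=0$ at a maximum point.
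\end{proof}

Assume that $\cI<\infty$. Then $p_N>0$ for large $N$, and the state after all the tests have accepted is
\[\Psi_N=p_N^{-1/2}F_N\psi\oN.\]
It is a symmetric tensor in $\bH\oN$. Denote by $\gamma_{N,k}$ its reduced density operator on $\bH\ok$.

\begin{theo}\label{mainthm}
Assume that $\cI<\infty$.
\begin{enumerate}
\item There is a unit vector $\phi\in\bH$ with marginals $\alpha_1,\ldots,\alpha_m$ such that the distance from $\psi_b$ to $K\phi$ tends to $0$ as $J(b)\to\cI$. The orbit $K\phi$ is unique.
\item Take any tests for $\alpha_1,\ldots,\alpha_m$. Each increasing sequence of integers $N$ has a subsequence along which
\begin{equation}\label{mixture}
\gamma_{N,k}\to\int(\xi\xi^*)\ok\,d\mu(\xi)\quad\text{in trace norm, for every }k,
\end{equation}
where $\mu$ is a probability measure on $K\phi$.
\item For any tests, $\tr O\gamma_{N,k}\to f_O(\phi)$ for each bounded $O$ which commutes with all $u\ok$, $u\in K$. The conditional state of $k$ environments converges in trace norm to $\phi_E\ok$, where $\phi_E$ is the reduced density operator of $\phi$ on $E$.
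\end{enumerate}
\end{theo}

We call $\phi$ the \emph{bridge}. If $J$ attains its supremum at $b$, one can take $\phi=\psi_b$.

\begin{proof}
We use two standard consequences of the inequality $\|\omega-P\omega P\|_1\le2(1-\tr P\omega)^{1/2}$, valid for a density operator $\omega$ and an orthogonal projection $P$. First, density operators converge in trace norm to a density operator as soon as their matrix entries converge in an eigenbasis of its support. Second, a sequence of density operators, or of unit vectors, on a finite tensor product is relatively compact if its reductions to all the factors converge.

The main step is a comparison of $\Psi_N$ with $\psi_b\oN$, in the spirit of \cite{Csi84}. Fix tests, which exist by Lemma \ref{exist}. Dividing \eqref{key} by $p_N=e^{-N\cI+o(N)}$ we obtain
\begin{equation}\label{compare}
\|Z_N\Psi_N\|^2\le e^{N(\cI-J(b))+o(N)}\|Z_N\psi_b\oN\|^2.
\end{equation}
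Let $O$ be a hermitian invariant operator on $\bH\ok$ with $\|O\|\le1$. Let $\bar O$ be the average of its copies on $\lfloor N/k\rfloor$ disjoint blocks of $k$ factors. Then $\bar O$ is invariant. Let $Z_N$ be its spectral projection for the set $\{x:|x-f_O(\psi_b)|\ge s\}$. In the state $\psi_b\oN$ the copies of $O$ are independent, so Hoeffding's inequality gives
\begin{equation}\label{hoeff}
\|Z_N\psi_b\oN\|^2\le2\exp(-\lfloor N/k\rfloor s^2/2).
\end{equation}
Hence $\|Z_N\Psi_N\|\to0$ if $s^2>2k(\cI-J(b))$. Since $\an{\Psi_N,\bar O\Psi_N}=\tr O\gamma_{N,k}$, we get
\begin{equation}\label{pinsker}
\limsup_N|\tr O\gamma_{N,k}-f_O(\psi_b)|\le\sqrt{2k(\cI-J(b))}.
\end{equation}
The right-hand side can be made arbitrarily small. So $c_O=\lim_N\tr O\gamma_{N,k}$ exists. Moreover $f_O(\psi_b)\to c_O$ as $J(b)\to\cI$, uniformly over such $O$ for fixed $k$. In particular $c_O$ does not depend on the tests.

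\emph{1}. Take a sequence of elements $b$ with $J(b)\to\cI$. For fixed $s$ and $Y$, the left-hand side of \eqref{grad} has upper limit at most $0$. Letting $s\to0$ from both sides, we see that $P_r(\omega_j-\alpha_j)P_r\to0$ for each $r$. So the marginals of $\psi_b$ converge to the $\alpha_j$. Every bounded operator on $E$ is invariant. So \eqref{pinsker} with $k=1$ shows that the reductions of $\psi_b$ to $E$ form a Cauchy sequence in trace norm. Therefore the sequence $\psi_b$ is relatively compact. Each limit point $\phi$ has marginals $\alpha_j$ and satisfies $f_O(\phi)=c_O$ for all $O$ as above. By Lemma \ref{separate}, all limit points of all such sequences lie in one orbit of $K$. (A scalar of modulus one can be absorbed in $K_1$.)

\emph{2}. By (T3), the marginals of $\gamma_{N,1}$ converge to the $\alpha_j$. Since $c_O=f_O(\phi)$, its reduction to $E$ converges to $\phi_E$. So for each $k$ the sequence $\gamma_{N,k}$ is relatively compact. Pass to a subsequence on which $\gamma_{N,k}\to\gamma_k$ for every $k$. Each $\gamma_k$ is a density operator supported on the symmetric tensors, and is a partial trace of $\gamma_{k+1}$. By the quantum de Finetti theorem \cite{HM76}, such a sequence has the form $\gamma_k=\int(\xi\xi^*)\ok d\mu(\xi)$, for a probability measure $\mu$ on the unit sphere of $\bH$.

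If $O$ is hermitian and invariant, so is $O\otimes O$, and $f_{O\otimes O}=f_O^2$. Hence $\int f_O\,d\mu=f_O(\phi)$ and $\int f_O^2\,d\mu=f_O(\phi)^2$. By continuity, $f_O=f_O(\phi)$ on the support of $\mu$. Next, for eigenvectors $e_i,e_{i'}$ of any one of the $\alpha_j$, condition (T3) gives
\[\int|\an{\xi,e_ie_{i'}^*\xi}-a_i\delta_{ii'}|^2d\mu(\xi)=\lim_N\|Y_{N,ii'}\Psi_N\|^2=0.\]
So each $\xi$ in the support of $\mu$ has marginals $\alpha_j$. By Lemma \ref{separate}, $\xi\in K\phi$.

\emph{3}. The function $f_O$ and the reduction to $E$ are constant on $K\phi$. So all subsequences in part \emph{2} give the same limits.
\end{proof}

The definition of $\cI$ is a variational problem for the scaling. We now give one for the joint state. For a density operator $\sigma$ on $H_1\otimes\cdots\otimes H_m$ with marginals $\alpha_1,\ldots,\alpha_m$, put
\[\cD(\sigma)=\inf_{b\in\cB}\big(D(\sigma\|\rho_b)+J(b)\big).\]
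If $\sigma,\rho$ and $b$ are diagonal, the expression in parentheses equals $D(\sigma\|\rho)$. This identity is the reason why the classical minimizer is a scaling. It fails for general operators, which is why $b$ appears in $\cD$.

\begin{theo}\label{varthm}
Let $\sigma$ have the marginals $\alpha_1,\ldots,\alpha_m$.
\begin{enumerate}
\item $\cI\le\cD(\sigma)\le D(\sigma\|\rho)$. In particular, $\cI<\infty$ if $D(\sigma\|\rho)<\infty$ for some such $\sigma$.
\item If $\cD(\sigma)=\cI<\infty$, then $\sigma=u(\tr_E\phi\phi^*)u^*$ for some $u\in K$.
\item If $J$ attains its supremum at $b$, then $\cD(\rho_b)=\cI$. Thus $\rho_b$ minimizes $\cD$, and is the only minimizer up to $K$.
\end{enumerate}
\end{theo}
\begin{proof}
\emph{1}. Fix $b$. By (T2), $\tr F_N\sigma\oN\to1$. Theorem \ref{ratethm} for the prior $\psi_b$ gives $-\frac1N\log\tr F_N\rho_b\oN\to\cI-J(b)$. So \eqref{dpi} and the additivity of $D$ yield $D(\sigma\|\rho_b)\ge\cI-J(b)$. For the second inequality take $b=I$.

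\emph{2}. Suppose not. By Lemma \ref{separate} with $E=\C$, there is a hermitian invariant $O$ on some $\bH\ok$, which acts trivially on $E\ok$, such that $\|O\|\le1$ and $|f_O(\sigma)-f_O(\phi)|=3s>0$. Let $Z_N$ be the spectral projection of $\bar O$ for $\{x:|x-f_O(\sigma)|\le s\}$. Then $\tr Z_NF_N\sigma\oN\to1$. If $J(b')$ is close to $\cI$, then $|f_O(\psi_{b'})-f_O(\phi)|\le s$. Apply \eqref{key} to the prior $\psi_b$ and the element $b'b^{-1}$, and use \eqref{hoeff} for $\psi_{b'}$. This gives
\[\tr Z_NF_N\rho_b\oN\le\exp\big(-N(J(b')-J(b)+s^2/(2k))+o(N)\big).\]
By \eqref{dpi}, $D(\sigma\|\rho_b)+J(b)\ge\cI+s^2/(2k)$ for every $b$. This is a contradiction.

\emph{3}. By \eqref{grad}, $\rho_b$ has the marginals $\alpha_j$. Also $\cD(\rho_b)\le D(\rho_b\|\rho_b)+J(b)=\cI$.
\end{proof}

\section{The most likely quantum channel}\label{sec:channels}
Let $Q(X)=\tr_EVXV^*$ be a quantum channel, where $V:H_1\to H_2\otimes E$ is an isometry. Let $\alpha=\sum_ia_ie_ie_i^*$ and $\beta$ be density operators on $H_1$ and $H_2$. The experiment in Problem \ref{problem} is the following. Prepare $N$ particles independently in the state $\alpha$, apply a test for $\alpha$, send each particle through $Q$, and apply a test for $\beta$. The first test is needed because conditioning on the output alone would change the input.

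To record the evolution, purify each input as $\Omega=\sum_i\sqrt{a_i}\,e_i\otimes e_i$ and keep the first factor as a reference. Without the tests, one particle ends in the state
\begin{equation}\label{choi}
\psi=\sum_i\sqrt{a_i}\,e_i\otimes Ve_i\in H_1\otimes H_2\otimes E.
\end{equation}
This vector determines $V$ on the support of $\alpha$. If $F$ commutes with $\alpha\oN$, then $(I\otimes F)\Omega\oN=(F^\top\otimes I)\Omega\oN$, where the transpose is taken in a basis containing the $e_i$. The transpose of a test for $\alpha$ is again a test for $\alpha$. Hence the experiment is exactly \eqref{defp}, with $m=2$, $\alpha_1=\alpha$ and $\alpha_2=\beta$.

A unit vector has first marginal $\alpha$ if and only if it has the form \eqref{choi} for some isometry on the support of $\alpha$. So Theorems \ref{ratethm} and \ref{mainthm} give the answer to Problem \ref{problem}.

\begin{corol}
The probability $p_N$ that both tests accept satisfies $\frac1N\log p_N\to-\cI$. Assume that $\cI<\infty$. Then the bridge is the vector \eqref{choi} of a quantum channel $R$, defined on the support of $\alpha$, with $R(\alpha)=\beta$. In the sense of \eqref{mixture}, every limit of the conditional evolution of $k$ particles is a mixture of the $k$-th tensor powers of the channels $X\mapsto vR(uXu^*)v^*$, where the unitaries $u$ and $v$ commute with $\alpha$ and $\beta$ respectively.
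\end{corol}

We now specialize to the setting of \cite{Fri17}. Let $Q$ be a positive channel on $\C^{n\times n}$ with dual $Q'$, let $\alpha,\beta$ be positive definite, and take $E$ finite dimensional. For positive definite $X,Y$, the Hilbert distance is the infimum of $\log(c'/c)$ over $c,c'>0$ with $cY\preceq X\preceq c'Y$. It is a complete metric on the rays. By Birkhoff's theorem, $Q$ and $Q'$ contract it by the factor
\[\kappa=\frac{q_+-q_-}{q_++q_-}<1,\]
where $q_-$ and $q_+$ are the smallest and largest eigenvalues of $Q(X)$ over all density matrices $X$; see \cite[Theorem 5.1]{Fri17}.

The fixed point map of \cite{Fri17} is built from $Z\mapsto Z^{-1/2}\alpha Z^{-1/2}$. We replace this by
\[G_\alpha(Z)=\sum_{k=1}^n(a_k-a_{k+1})(P_kZP_k)^+,\]
where $X^+$ is the Moore--Penrose inverse. Define $G_\beta$ in the same way. The idea of splitting $\alpha$ along its flag of eigenvectors is that of Franks' reduction to the doubly stochastic case \cite{Fra18}. Part \emph{1} below is the contraction argument of \cite{GP15}, applied to this splitting. Triangularity of $T$ and $S$ refers to eigenbases of $\alpha$ and $\beta$ respectively, with the eigenvalues $\lambda_i(\cdot)$ in decreasing order.

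\begin{theo}\label{posthm}
Let $Q$ be a positive quantum channel on $\C^{n\times n}$, and let $\alpha,\beta$ be positive definite density matrices.
\begin{enumerate}
\item The map $\Theta=G_\alpha\circ Q'\circ G_\beta\circ Q$ contracts the Hilbert metric by the factor $\kappa^2$. It has a positive definite fixed point $U$, which is unique up to a scalar.
\item Let $W=G_\beta(Q(U))$. Write $U=T\alpha T^*$ and $W=S^*S$, where $T$ is upper triangular, $S$ is lower triangular, and both have positive diagonals. Then $R(X)=SQ(TXT^*)S^*$ is a quantum channel with $R(\alpha)=\beta$. It is the only scaling of this triangular form with these properties.
\item The channel $R$ is the bridge. Its state $(\mathrm{id}\otimes R)(\Omega\Omega^*)$ is the only minimizer of $\cD$ up to $K$, and
\[\cI=2\sum_i\lambda_i(\alpha)\log T_{ii}+2\sum_i\lambda_i(\beta)\log S_{ii}.\]
\item Suppose that $Q=Q_2\circ Q_1$ for channels $Q_1,Q_2$ on $\C^{n\times n}$. Between $Q_1$ and $Q_2$, estimate the spectrum of the particles by the measurement $\{\Pi_\nu\}$. This does not change $p_N$. Conditionally on acceptance, $\nu/N$ converges in probability to the ordered spectrum of $Q_1(U)Q_2'(W)$.
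\end{enumerate}
\end{theo}
\begin{proof}
\emph{1}. The map $G_\alpha$ preserves positive definiteness, reverses the order, and is homogeneous of degree $-1$. So it does not increase the Hilbert distance, and neither does $G_\beta$. Hence $\Theta$ has a unique fixed ray: $\Theta(U)=cU$. Observe that $\tr ZG_\alpha(Z)=\sum_kk(a_k-a_{k+1})=1$, and similarly for $\beta$. Therefore
\[1=\tr Q'(W)\Theta(U)=c\tr WQ(U)=c.\]

\emph{2}. Each positive definite $Z$ is uniquely of the form $(TT^*)^{-1}$, with $T$ upper triangular with positive diagonal. The range of $P_k$ is invariant under $T$, so $(P_kZP_k)^+=TP_kT^*$. Thus
\[G_\alpha((TT^*)^{-1})=T\alpha T^*,\]
and $G_\alpha$ is a bijection. Let $S,T$ be any matrices of the stated triangular form, and put $U=T\alpha T^*$, $W=S^*S$. Then $U=G_\alpha(Q'(W))$ if and only if $T^*Q'(W)T=I$, which says that $R$ preserves the trace. Apply the same formula to $\beta$ and the upper triangular matrix $S^*\beta^{-1/2}$. It shows that $W=G_\beta(Q(U))$ if and only if $SQ(U)S^*=\beta$, which says that $R(\alpha)=\beta$. Now use part \emph{1}. Multiplying $U$ by a positive scalar does not change $R$.

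\emph{3}. Let $b_1=(\alpha^{-1/2}T\alpha^{1/2})^\top$ and $b_2=S$. Then $b=(b_1,b_2)\in\cB$ and
\begin{equation}\label{scaledvec}
b\psi=\sum_i\sqrt{a_i}\,e_i\otimes(S\otimes I)VTe_i.
\end{equation}
This is the vector \eqref{choi} of $R$. It has norm one and marginals $\alpha,\beta$. By Theorem \ref{ratethm}, $\cI=J(b)=2\log\chi(b)$. The other assertions follow from Theorems \ref{mainthm} and \ref{varthm}.

\emph{4}. Let $V_i:\C^n\to\C^n\otimes E_i$ be isometries for $Q_i$, and take $E=E_2\otimes E_1$, $V=(V_2\otimes I)V_1$. At the intermediate time the total state is a symmetric tensor. So a permutation of the particles acts on it as the inverse permutation of the copies of $H_1\otimes E_1$. The coefficients of $\Pi_\nu$ are unchanged under inversion. Hence $\Pi_\nu$ acts as the isotypic projection $\tilde\Pi_\nu$ of $(H_1\otimes E_1)\oN$, which is an invariant operator. The probability of the outcome $\nu$ together with acceptance is therefore $\|\tilde\Pi_\nu F_N\psi\oN\|^2$. The sum over $\nu$ is $p_N$.

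Let $\phi=b\psi$ be as in \eqref{scaledvec}, and let $\omega$ be its reduction to $H_1\otimes E_1$. Fix $s>0$. Let $Z_N$ be the sum of the $\tilde\Pi_\nu$ for which $\nu/N$ is at distance at least $s$ from the ordered spectrum of $\omega$. By the theorem of Keyl and Werner \cite{KW01}, $\tr Z_N\omega\oN$ decays exponentially. As $J(b)=\cI$, inequality \eqref{compare} gives $\|Z_N\Psi_N\|\to0$. Finally, $\omega$ has the same nonzero eigenvalues as the reduction of $\phi$ to $H_2\otimes E_2$. That reduction is $AQ_1(U)A^*$ with $A=(S\otimes I)V_2$, and $A^*A=Q_2'(W)$.
\end{proof}

Part \emph{4} is the quantum form of Schr\"odinger's formula, in which the intermediate distribution is the product of a forward and a backward solution. The classical bridge is a special case of part \emph{2}. Indeed, suppose that $Q$ is given by a positive stochastic matrix and that $\alpha,\beta$ are diagonal. Then the classical diagonal scaling is triangular, so it equals $R$.

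We end by explaining the role of the other solutions of the scaling problem. They are exactly what can appear if one keeps only the permutation symmetry and (T3). The proof uses a known way of imposing polynomial equations on a de Finetti measure; compare \cite{DJL24}.

\begin{prop}
Let $Q,\alpha,\beta$ be as in Theorem \ref{posthm}. Let $M_{1,N},M_{2,N}$ be operators on $(\C^n)\oN$ which commute with permutations, and whose range projections satisfy {\rm(T3)} for $\alpha$ and $\beta$ respectively. Assume that $(M_{1,N}\otimes M_{2,N})\psi\oN\ne0$, and let $\Psi_N$ be its normalization. Then each subsequential limit of the reduced states has the form \eqref{mixture}, with $\mu$ supported on the vectors \eqref{scaledvec} of those scalings \eqref{scaling} which are channels taking $\alpha$ to $\beta$. Each such scaling is the limit for some choice of $M_{1,N},M_{2,N}$.
\end{prop}
\begin{proof}
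The existence of $\mu$, and the fact that the vectors in its support have marginals $\alpha,\beta$, follow as in Theorem \ref{mainthm}. Let $\mathcal X=\{(g\otimes h)\psi:g,h\in\C^{n\times n}\}$. Since $Q$ is positive, $(g\otimes h)\psi\ne0$ for nonzero $g,h$. So $\mathcal X$ is the cone over the image of a product of two projective spaces under a morphism. Hence it is the zero set of homogeneous polynomials.

Let $f(\xi)=\an{w,\xi\ok}$ vanish on $\mathcal X$. The matrices $g\oN$ span the commutant of the permutations, so $\Psi_N$ is a linear combination of tensors $\xi\oN$ with $\xi\in\mathcal X$. Hence $\an{w,\gamma_{N,k}w}=0$, and $\int|f|^2d\mu=0$. Thus $\mu$ is supported on $\mathcal X$. If $(g\otimes h)\psi$ has marginals $\alpha,\beta$, then $g,h$ are invertible, and it is the vector of a scaling of the required kind.

Conversely, let $\xi=(g\otimes h)\psi$ be such a vector. Take tests, and put $M_{1,N}=F_{1,N}g\oN$ and $M_{2,N}=F_{2,N}h\oN$. By (T2), $\|\Psi_N-\xi\oN\|\to0$.
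\end{proof}

We have not determined the measure $\mu$ in Theorem \ref{mainthm} for specific tests, nor how fast $k$ may grow with $N$. It would be interesting to do so for the test of Lemma \ref{exist}.

\end{document}
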